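\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[The smallest index of a design matrix]{On the smallest index of a design matrix, and almost orthonormal bases for all hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a study of the LASSO with coherent designs, Chr\'etien introduced an index which measures how orthogonal to the worst direction a well conditioned set of $s$ columns can be. We ask how small this index can be for an $n\times p$ matrix with unit columns. For every $s<n$ and every prescribed conditioning, the answer is $\sqrt s/p$, up to a power of $\log(2n/(n-s))$. In particular, there are $O(\delta^{-1}n\log^7n)$ unit vectors which contain, for every hyperplane of $\R^n$, an almost orthonormal basis of a hyperplane at angle $O(\delta)$ from it. When the conditioning is required on both sides, we prove that a power of the logarithm is necessary. We also find the exact asymptotics of the index of a random matrix below the Marchenko--Pastur edge. Above this edge, a random matrix needs exponentially many columns.
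\end{abstract}

\maketitle

\section{Introduction}
Consider observations $y\in\R^n$ from a linear model with design matrix $X\in\R^{n\times p}$. The LASSO estimator \cite{Tib} is a minimizer of
\[
b\mapsto \tfrac12\|y-Xb\|_2^2+\lambda\|b\|_1 .
\]
Its best known prediction bounds assume that $X$ is incoherent \cite{CP} or satisfies a restricted eigenvalue condition \cite{BRT}. As an alternative, Chr\'etien \cite{Chr12} proposed to control the index
\[
\gamma_{s,\rho_-}(X)=\sup_{\|v\|_2\le1}\ \min\big\{\|X_I^tv\|_\infty:\ |I|=s,\ \sigma_{\min}(X_I)\ge\rho_-\big\}.
\]
Additional columns can only decrease this quantity, and he suggested making it small by appending random unit vectors to the design. The appended columns are at our disposal, so one may ask for the best choice. \emph{Among all matrices with $p$ unit columns, how small can the index be?}

The index combines two requirements, each of which has its own literature.
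\begin{itemize}
\item Orthogonality alone is a question about covering the sphere by zones. For $s=1$ the minimum is $\sin(\pi/2p)$, by the theorem of Jiang and Polyanskii \cite{JP}; see also \cite{OM,Zhao}. Coverings by random zones appear in \cite{FNN}.
\item Conditioning alone is the restricted invertibility problem of Bourgain and Tzafriri \cite{BT}. Spielman and Srivastava \cite{SS} extract from any tight frame of unit vectors $s$ columns with $\sigma_{\min}\ge1-\sqrt{s/n}$. This is asymptotically sharp \cite{MSS}, and it degenerates as $s$ approaches $n$. Indeed, a frame need not contain any well conditioned basis \cite{Ver01}.
\end{itemize}
To our knowledge, the two requirements have been studied together only in \cite{Chr12,Chr15}, for random matrices and $s=O(n/(\log^2p\,\log n))$. A related subject is Kashin's representation \cite{LV}, which gives every unit vector coefficients of size $O(n^{-1/2})$ in a fixed frame of $O(n)$ vectors. It uses the whole redundant frame, whereas we must select independent vectors.

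The purpose of this note is to determine the smallest index, up to a constant when $s/n$ stays away from $1$ and up to a power of a logarithm in general. The hardest case is $s=n-1$. There, one fixed set of vectors must supply an almost orthonormal basis for each of exponentially many different hyperplanes. We show that a set of nearly linear size does this, and that no set of linear size does.

The results are stated in Section \ref{Main} and proved in Section \ref{Pf}. Section \ref{Append} returns to the choice of the appended matrix. Three lemmas used in the construction are proved in the appendix.

\subsection{Notations and standard facts}
The columns $X_j$ of a design matrix always have unit norm, and $1\le s<n$. We set
\[
\Lambda=\log_2\frac{2n}{n-s}.
\]
The matrix with columns $a_j$ is written $[a_j]$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants $c,C$ and $O(\cdot)$ are absolute unless a dependence is indicated.

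We use the following facts; see \cite{Led,Ver18}. The unit sphere of $\R^n$ has an $h$-net with at most $(1+2/h)^n$ points. A standard Gaussian $n\times n$ matrix has norm greater than $(2+b)\sqrt n$ with probability at most $e^{-b^2n/2}$. If $U$ has independent columns uniform on the unit sphere of $\R^d$, $d\ge 3$, and $f$ is $1$-Lipschitz for $\|\cdot\|_F$, then
\begin{equation}\label{conc}
\bP(|f(U)-\bE f(U)|>u)\le2e^{-cdu^2}.
\end{equation}
If such a $U$ is square, then $\bE\|U\|\le C$. Finally, the theorem of \cite{SS}, as stated in \cite[Theorem 1.1]{MSS}, implies the following. If $V\in\R^{d\times k}$ satisfies $VV^t=a\,{\rm Id}$ and $r\le d$, then some set $I$ of $r$ columns satisfies
\begin{equation}\label{ri}
\sigma_{\min}(V_I)\ge\sqrt{a/k}\,\big(\sqrt d-\sqrt r\big).
\end{equation}

\section{Main results}\label{Main}

\subsection{The index and its value for random matrices}
We allow an upper bound on the singular values as well.

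\begin{defi}
Let $0<\rho_-<1<\rho_+\le\infty$. A set $I$ of $s$ columns is \emph{admissible} if all singular values of $X_I$ lie in $[\rho_-,\rho_+]$. Put
\[
\gamma_{s,\rho_-,\rho_+}(X)=\sup_{\|v\|_2\le1}\ \min_{I\text{ admissible}}\|X_I^tv\|_\infty ,
\]
with the value $+\infty$ if no set is admissible.
\end{defi}

Thus $\gamma_{s,\rho_-}=\gamma_{s,\rho_-,\infty}\le\gamma_{s,\rho_-,\rho_+}$. Random matrices provide the benchmark.

\begin{prop}\label{random}
Let $X$ have independent columns uniform on the unit sphere. Suppose that $n\to\infty$, $p/n\to\infty$ and $\limsup\,(\rho_-+\sqrt{s/n})<1$. Then, in probability,
\[
\gamma_{s,\rho_-}(X)=(1+o(1))\sqrt{\frac{\pi n}{2}}\ \frac{\log(p/n)}{p}.
\]
\end{prop}

\begin{rem}\label{edge}
If $s/n\to\alpha\in(0,1]$ and $\rho_->1-\sqrt\alpha$ is fixed, then the index of a random matrix is infinite with high probability for $p\le e^{c'n}$, where $c'=c'(\alpha,\rho_-)>0$. This is the large deviation argument behind the sharpness of \eqref{ri}, mentioned in \cite{MSS}. The function $(\sum_i(\rho_--\sigma_i(X_I))_+^2)^{1/2}$ is $1$-Lipschitz, has mean of order $\sqrt n$ by the Marchenko--Pastur law, and vanishes when $I$ is admissible. One concludes by \eqref{conc} and a union bound over $I$.
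\end{rem}

\subsection{Bounds on the smallest index}
Our main result is a construction which works for every conditioning and every $s<n$.

\begin{theo}\label{upper}
Let $0<\rho_-<1<\rho_+\le\infty$. There is a constant $C_\rho$, depending only on $\rho_-$ and $\rho_+$, such that for all $1\le s<n$ and $p\ge C_\rho\Lambda^7s$, some $X\in\R^{n\times p}$ with unit columns satisfies
\[
\gamma_{s,\rho_-}(X)\le\gamma_{s,\rho_-,\rho_+}(X)\le C_\rho\,\Lambda^7\,\frac{\sqrt s}{p}.
\]
\end{theo}

In the other direction we have the following.

\begin{theo}\label{lower}
For all $1\le s<n$ and every $X\in\R^{n\times p}$ with unit columns,
\begin{enumerate}
\item[(a)] $\gamma_{s,\rho_-}(X)\ge c\sqrt s/p$ for every $\rho_-$;
\item[(b)] $\gamma_{s,\rho_-,\rho_+}(X)\ge c\,\Lambda^{1/22}\sqrt s/p$ if $\rho_-\ge0.96$ and $\rho_+\le1.04$.
\end{enumerate}
\end{theo}

The case $s=n-1$ of the two theorems reads as follows.

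\begin{coro}
Let $n\ge2$ and $0<\delta\le1$. Let $p(n,\delta)$ be the least size of a set of unit vectors which contains, for every unit vector $v\in\R^n$, vectors $x_1,\dots,x_{n-1}$ such that $|\la x_j,v\ra|\le\delta/\sqrt n$ for all $j$ and all singular values of $[x_j]$ lie in $[0.96,1.04]$. Then
\[
c\,\frac n\delta\,(\log n)^{1/22}\le p(n,\delta)\le C\,\frac n\delta\,(\log n)^7 .
\]
\end{coro}

The projection of $v$ on the span of the $x_j$ has norm at most $\delta/0.96$. This span is therefore a hyperplane at angle $O(\delta)$ from $v^\perp$.

\subsection{Comments}
If $s/n$ stays away from $1$, then $\Lambda$ is bounded and the smallest index has exact order $\sqrt s/p$. When $n-s=o(n)$, two questions remain open. We have not determined the right exponent between $1/22$ and $7$. Also, the proof of Theorem \ref{lower}(b) uses $\rho_+$, and we do not know whether a logarithm is needed when $\rho_+=\infty$.

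The strict inequality $\rho_-<1$ is essential. For $n=3$ and $s=2$, there are $O(p^{4/3})$ exactly orthogonal pairs among $p$ directions, by the Szemer\'edi--Trotter theorem \cite{ST}. Each pair serves a set of directions $v$ of area $O(\gamma^2)$. Exact orthonormality therefore forces $\gamma\ge cp^{-2/3}$.

Proposition \ref{random} corrects the bound $80\log(p)/p$ stated in \cite[Section 2.1]{Chr12} and \cite[Theorem 1.3]{Chr15}. For $s=1$, $p=n^2$ and large $n$, that bound is too small by a factor of order $\sqrt n$. The ratio $\Gamma(n/2)/\Gamma((n-1)/2)$, taken there to be of order $n$, is of order $\sqrt n$. We use no result from these two papers.

Several of our tools are borrowed. Theorem \ref{lower}(a) is a short application of the polynomial method of \cite{OM,Zhao}, included for completeness. The proof of (b) combines the idea of containers \cite{BMS,SaT} with an entropy bound on adaptive selection, as in \cite{RZ}. Lemma \ref{coord} combines signed hashing \cite{CCF} with polynomial codes, as in \cite{DeV}. The second moment argument for Proposition \ref{random} is of the kind used for symmetric perceptrons \cite{APZ}.

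\section{Proofs}\label{Pf}

\subsection{Proof of Proposition \ref{random}}
Set $L=\log(p/n)$ and fix $\delta\in(0,1)$. For a unit vector $v$, let $q=q(\tau)=\bP(|\la X_1,v\ra|\le\tau)$. The density of $\la X_1,v\ra$ is proportional to $(1-z^2)^{(n-3)/2}$, so that $q\sim\tau\sqrt{2n/\pi}$ when $q\to0$. It suffices to show that, with probability tending to one, the index exceeds $\tau$ if $pq=(1-\delta)nL$, and is at most $(1+\delta)\tau$ if $pq=(1+\delta)nL$.

\subsubsection{A direction far from orthogonal to every column}
Let $pq=(1-\delta)nL$. Let $V$ be the normalized measure of the set of unit vectors $v$ such that $|\la X_j,v\ra|>\tau$ for all $j$. Then $\bE V=(1-q)^p$.

Take unit vectors $v,v'$ with inner product $r$, and let $z=\la X_1,v\ra$. We can write
\[
\la X_1,v'\ra=rz+\sqrt{(1-r^2)(1-z^2)}\,\zeta ,
\]
where $\zeta$ is independent of $z$ and has a symmetric unimodal density. Since $\sqrt{1-z^2}\,\zeta$ has the law of $z$, we have $\bP(|\zeta|\le\tau)\le q$. Hence both inner products lie in $[-\tau,\tau]$ with probability at most $q^2\min(e^u,1/q)$, where $u=-\frac12\log\big((1-r^2)(1-\tau^2)\big)$. Taking $v,v'$ independent and uniform, we get
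\[
\frac{\bE V^2}{(\bE V)^2}\le\bE e^{\Psi},\qquad
\Psi=\frac{pq^2}{(1-q)^2}\big(\min(e^u,1/q)-1\big).
\]
The exponential is convex on $[0,\log(1/q)]$ and $\log(1/q)\sim L$. So, for large $n$,
\[
\Psi\le\frac{pq}{(1-q)\log(1/q)}\,u\le(1-\delta/2)\,nu .
\]
As $n\tau^2\to0$, a Beta integral gives $\bE e^{\theta nu}\to(1-\theta)^{-1/2}$ for fixed $\theta\in(0,1)$. Thus $e^\Psi$ is uniformly integrable and $nu$ is bounded in probability. Since $pq^2/n\to0$, it follows that $\Psi\to0$ in probability and $\bE e^\Psi\to1$. Therefore $\bP(V>0)\to1$, which proves the lower bound.

\subsubsection{Selecting columns for one direction}
Now let $pq=(1+\delta)nL$. Let $\eta>0$ be a small constant, and put $k=\lceil\eta nL\rceil$, $s'=s+\lceil\eta n\rceil$ and $d=n-1$. Fix a unit vector $v$. The probability that fewer than $k$ columns satisfy $|\la X_j,v\ra|\le\tau$ is at most
\[
e^{-pq}(epq/k)^k\le e^{-(1+\delta/2)nL}
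\]
if $\eta$ is small enough. Otherwise, project the first $k$ such columns on $v^\perp$ and normalize them. This gives a $d\times k$ matrix $U$ with independent uniform columns.

The function $f(U)=\big(\sum_{i\le d}(\sigma_i(U)-\sqrt{k/d})^2\big)^{1/2}$ is $1$-Lipschitz, and
\[
\bE f^2\le\frac dk\,\bE\Big\|UU^t-\frac kd\,{\rm Id}\Big\|_F^2\le d=o(k).
\]
By \eqref{conc}, $f\le\eta^2\sqrt k$ except with probability $e^{-2nL}$. In that case $d'\ge(1-\eta^2)d$ singular values are at least $(1-\eta)\sqrt{k/d}$. So there is a contraction $T:\R^d\to\R^{d'}$ with $(TU)(TU)^t=(1-\eta)^2(k/d)\,{\rm Id}$. Applying \eqref{ri} to $TU$, we find a set $I(v)$ of $s'$ columns such that $\|X_{I(v)}^tv\|_\infty\le\tau$ and
\[
\sigma_{\min}(X_{I(v)})\ge\sqrt{1-\tau^2}\,(1-\eta)\big(\sqrt{1-\eta^2}-\sqrt{s'/d}\big)\ge\rho_- ,
\]
for $\eta$ small and $n$ large.

\subsubsection{Passing to all directions}
Take a net of mesh $h=\tau\sqrt n/L$, which is of order $n/p$. It has at most $e^{nL+O(n)}$ points, so with high probability $I(v)$ exists at each of them. By \eqref{conc} and $\binom pn\le e^{n(L+1)}$, we also have $\|X_I\|^2\le CL$ for all $|I|\le n$, with high probability.

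If $v$ is in the net and $\|v'-v\|_2\le h$, then at most $CLh^2/(\delta\tau)^2=o(n)$ indices $j\in I(v)$ satisfy $|\la X_j,v'-v\ra|>\delta\tau$. Removing them leaves at least $s$ columns and does not decrease $\sigma_{\min}$. Hence the index is at most $(1+\delta)\tau$. \qed

\subsection{Proof of Theorem \ref{upper}}
Fix $0<\ep\le1/10$ and $0<\tau\le\ep/\sqrt n$. We prove the following claim.

\medskip
\noindent{\bf Claim.} \emph{There is a set $\mathcal D\subset\R^n$ with $|\mathcal D|\le C_\ep\Lambda^7\sqrt n/\tau$ and the following property. For every unit vector $v$, there are $s$ vectors $x_j\in\mathcal D$ such that $|\la x_j,v\ra|\le2\tau$ and $[x_j]$ is within $O(\ep)$, in operator norm, of a matrix with orthonormal columns.}
\medskip

To deduce the theorem for $s\ge n/2$, take $\ep$ small in terms of $\rho_\pm$ and $\tau=C_\ep\Lambda^7\sqrt n/p$. Normalize the nonzero elements of $\mathcal D$ and add arbitrary columns to reach $p$. For $s<n/2$, work in a subspace of dimension $2s$, since only the projection of $v$ on it matters.

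\subsubsection{Outline and three lemmas}
We may assume $v_n\ge0$. The reflection
\[
R={\rm Id}-\frac{(v+e_n)(v+e_n)^t}{1+v_n}
\]
maps $e_1,\dots,e_{n-1}$ to the orthonormal basis $e_j-\frac{v_j}{1+v_n}(v+e_n)$ of $v^\perp$. Each of these vectors depends on the whole of $v$. The first lemma replaces $v$, in the $j$th vector, by an element of a short list.

\begin{lemm}\label{copies}
Let $0<\delta<1$. There are sets $\mathcal Z_1,\dots,\mathcal Z_n\subset\R^n$, each with at most $C_\delta$ elements, such that for every unit vector $v$ one can choose $z_j\in\mathcal Z_j$ with $\|[z_j-v]\|\le\delta\sqrt n$.
\end{lemm}

The replacement is harmless for the indices $j$ such that $|v_j|=O(n^{-1/2})$ and $\la z_j,v\ra\approx1$. For any other index $i$, we first exchange $e_i$ with a vector orthogonal to $v$ which is spread over a block of coordinates. The columns in that block must then acquire a small component along $e_i$, and there are too many possible $i$ to list. The next two lemmas solve this difficulty.

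\begin{lemm}\label{hash}
For $1\le k\le n$, there is a family $\mathcal G_k$ of at most $1+\log_4(en/k)$ maps $\{1,\dots,n\}\to\{1,\dots,64k\}$ such that every set $T$ of $k$ indices has $|g(T)|\ge k/2$ for some $g\in\mathcal G_k$.
\end{lemm}

\begin{lemm}\label{coord}
Let $m,q\ge2$ be powers of two, let $|B|=m$ and let $F\subset\{1,\dots,n\}$. There are sets $\Xi_j$, $j\in B$, each consisting of at most $2q\lceil q|F|/m\rceil$ vectors supported in $F$, such that for every $i\in F$ one can choose $\xi_j\in\Xi_j$ with
\[
\big\|[\xi_j-e_i]_{j\in B}\big\|^2\le m\log_2(m)/q .
\]
\end{lemm}

The three lemmas are proved in the appendix. All the sets they provide are fixed independently of $v$.

\subsubsection{Parameters and bad indices}
Put
\[
\eta=10^{-4}\ep^2,\qquad K=\sqrt{3/\eta},\qquad N=32\Lambda/\eta .
\]
Let $q$ be the least power of two with $q\ge N\Lambda/\ep^2$. Let $M\in2^{\mathbb Z}$ satisfy $\eta n/(2\Lambda)<M\le\eta n/\Lambda$.

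Given $v$, choose the $z_j$ by Lemma \ref{copies} with $\delta=\ep/K$. Call an index $j<n$ \emph{bad} if $|v_j|>K/\sqrt n$ or $|\la z_j,v\ra-1|>\ep$, and \emph{good} otherwise. Each of the two conditions holds for at most $n/K^2$ indices. Define weights
\[
\mu_j=\mathbf 1_{\{j\text{ bad}\}}+nv_j^2/K^2\quad(j<n),\qquad \mu_j=0\quad(j\ge n),
\]
and write $\mu(Q)=\sum_{j\in Q}\mu_j$. The total weight is at most $3n/K^2=\eta n$.

\subsubsection{Assigning blocks to bad indices}
A \emph{dyadic interval} is a set $\{a\ell+1,\dots,(a+1)\ell\}$, with $\ell$ a power of two and $a\ge0$ an integer. We go through the scales $m=2,4,\dots,m^*$, where $m^*$ is the least power of two with $m^*\ge n/(n-s)$. There are at most $\Lambda$ scales.

At scale $m$, set $k=\max(1,M/m)$. A bad index $i$ is \emph{waiting} if $\mu_i\le m$ and it has no block yet. As long as at least $k$ indices are waiting, we perform the following round.
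\begin{itemize}
\item Take a set $T$ of $k$ waiting indices, and $g\in\mathcal G_k$ with $|g(T)|\ge k/2$.
\item Take the first dyadic interval $Q$ of length $64km$ which lies to the right of all those used before and has $\mu(Q)\le\ep^2|Q|/512$. Cut it into consecutive blocks $Q_1,\dots,Q_{64k}$ of length $m$.
\item Discard the values $b$ with $\mu(Q_b)>\ep^2m$, and those whose fibre $F=g^{-1}(b)$ has $|F|+n\|v_F\|_2^2>16n/k$. Each condition discards fewer than $k/8$ values.
\item For each remaining $b\in g(T)$, choose one $i\in T$ with $g(i)=b$. Give it the block $B_i=Q_b$, and put $F_i=g^{-1}(b)$ and $m_i=m$.
\end{itemize}
Every round serves at least $k/4$ indices. All blocks are disjoint, and so are the fibres $F_i$ within one round. Since $16n/k\le Nm$, every served index satisfies
\begin{equation}\label{block}
v_i^2\le\frac{K^2m_i}{n},\qquad \mu(B_i)\le\ep^2m_i,\qquad |F_i|+n\|v_{F_i}\|_2^2\le Nm_i .
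\end{equation}

We check that the intervals fit in $\{1,\dots,n-1\}$. At most $k-1\le M/m$ indices are left waiting at the end of scale $m$. An index served at scale $m$ either has $m\le2\mu_i$, or is one of at most $2M/m$ indices left waiting at the previous scale. Hence
\[
\sum_im_i\le2\eta n+2M\Lambda\le4\eta n .
\]
The intervals $Q$ have total length at most $256\sum_i m_i\le1024\eta n$. Moving to the next multiple of $|Q|$ before each round loses at most as much again. The intervals skipped because of their weight have total length at most $512\eta n/\ep^2$. The sum of these three lengths is less than $n/2$, as required. Since each $Q$ has length at least $64M$, there are at most $N$ rounds.

After the last scale, the number of bad indices without a block is at most $(M+\eta n)/m^*<n-s$. So we can choose a set $J\subset\{1,\dots,n-1\}$ of $s$ indices, each of which is good or served.

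\subsubsection{A basis in which $v$ has small coordinates}
For each dyadic interval $B\subset\{1,\dots,n-1\}$ of length $m\ge2$, consider the unit circle in the plane spanned by the indicators of its two halves. Its elements have entries at most $\sqrt{2/m}$ in absolute value. Fix a coarse net of this circle of mesh $\ep$, and a fine net of mesh $\tau\sqrt{n/m}/K$.

Let $i$ be a served index and $m=m_i$. By \eqref{block}, $\|v_{B_i}\|_2\le K\sqrt{m/n}$. The circle of $B_i$ meets $v^\perp$, so its fine net contains a vector $u_i$ with $|\la u_i,v\ra|\le\tau$. Let $\bar u_i$ be a point of the coarse net within $\ep$ of $u_i$.

Lemma \ref{coord}, applied to $B_i$ and $F_i$, gives vectors $\xi_j$, $j\in B_i$, with
\begin{equation}\label{xi}
\big\|[\xi_j-e_i]_{j\in B_i}\big\|^2\le\ep^2m/N .
\end{equation}
Together with \eqref{block}, this gives $\sum_{j\in B_i}\la\xi_j-e_i,v\ra^2\le\ep^2m^2/n$. Let $A_i$ be the set of good $j\in B_i$ with $|\la\xi_j-e_i,v\ra|\le\sqrt{m/n}$. Then $|B_i\setminus A_i|\le2\ep^2m$. Let $a_i$ be the restriction of $\bar u_i$ to $A_i$, and let $\hat u_i=a_i/\|a_i\|_2$. As $\|a_i-\bar u_i\|_2\le2\ep$, the four vectors $u_i,\bar u_i,a_i,\hat u_i$ are within $O(\ep)$ of each other.

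Define $Y=[y_j]\in\R^{n\times n}$ by
\[
y_j=\begin{cases}
u_j&\text{if $j$ is served},\\
e_j+\bar u_i(j)\,(\xi_j-\bar u_i)&\text{if $j\in A_i$},\\
e_j&\text{otherwise}.
\end{cases}
\]
The vectors $e_i$ and $\hat u_i$, for served $i$, have disjoint supports. The matrix $\Pi={\rm Id}-\sum_i(e_i-\hat u_i)(e_i-\hat u_i)^t$, which exchanges them, is therefore orthogonal, and it fixes $e_n$. We have
\[
Y-\Pi=\sum_i(u_i-\hat u_i)e_i^t+\sum_ie_i(a_i-\hat u_i)^t+\sum_i(\hat u_i\hat u_i^t-\bar u_ia_i^t)+E ,
\]
where the column $j\in A_i$ of $E$ is $\bar u_i(j)(\xi_j-e_i)$ and the other columns vanish.

In each of the three sums, the terms occupy disjoint sets of rows and disjoint sets of columns. So each sum has norm $O(\ep)$. The same disjointness holds for the part of $E$ coming from one round, whose squared norm is thus at most $2\ep^2/N$ by \eqref{xi}. Different rounds occupy different columns, so $\|E\|^2\le2\ep^2$. We obtain
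\begin{equation}\label{YPi}
\|Y-\Pi\|=O(\ep).
\end{equation}

Set $w=Y^tv$. Then $|w_j|\le\tau$ for served $j$, and $|w_j|\le6K/\sqrt n$ for good $j$. Indeed, for $j\in A_i$,
\[
|w_j|\le|v_j|+\sqrt{2/m_i}\,\big(|v_i|+\sqrt{m_i/n}+\|v_{B_i}\|_2\big)\le6K/\sqrt n .
\]

\subsubsection{Moving the basis to $v^\perp$}
For served $j\in J$, put $t_j=0$. For good $j\in J$, let $t_j$ be a point of $\tau\mathbb Z$ nearest to $w_j/(\la z_j,v\ra+v_n)$. In both cases $|t_j|\le13K/\sqrt n$, and the vector
\begin{equation}\label{xj}
x_j=y_j-t_j(z_j+e_n)
\end{equation}
satisfies $|\la x_j,v\ra|\le2\tau$.

We compare the $x_j$ with the orthonormal vectors
\[
R\Pi e_j=\Pi e_j-\hat t_j(v+e_n),\qquad \hat t_j=\frac{\la\Pi e_j,v\ra}{1+v_n}.
\]
The difference is
\[
x_j-R\Pi e_j=(y_j-\Pi e_j)-t_j(z_j-v)-(t_j-\hat t_j)(v+e_n).
\]
Consider the three corresponding matrices, with columns indexed by $J$. The first has norm $O(\ep)$ by \eqref{YPi}. The second has norm at most $(13K/\sqrt n)\,\delta\sqrt n=13\ep$. The third has norm at most $2\|t-\hat t\|_2$. Since $|t_j-w_j/(1+v_n)|\le\tau+2\ep|w_j|$, we have
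\[
\|t-\hat t\|_2\le\tau\sqrt n+2\ep\|w\|_2+\|(Y-\Pi)^tv\|_2=O(\ep).
\]
Thus $\|[x_j-R\Pi e_j]_{j\in J}\|=O(\ep)$.

\subsubsection{Counting the vectors}
Let $\mathcal D$ be the set of all vectors \eqref{xj} obtained as $v$ varies. For served $j$, the vector $x_j$ belongs to a fine net. The fine nets have total size at most
\[
\sum_m\frac nm\cdot\frac{CK\sqrt m}{\tau\sqrt n}\le C_\ep\frac{\sqrt n}{\tau}.
\]

Now fix $j$, and suppose it is good. Either $y_j=e_j$, or $y_j$ is determined by the following choices.
\begin{itemize}
\item The scale $m$, with at most $\Lambda$ possibilities. It determines the dyadic interval $Q$ and the block $Q_b$ which contain $j$, and hence $b$.
\item The map $g\in\mathcal G_k$, with at most $C_\ep\Lambda$ possibilities since $n/k\le N2^\Lambda$. It determines the fibre $F=g^{-1}(b)$, which must satisfy $|F|\le Nm$.
\item The vector $\xi_j$, with at most $2q\lceil qN\rceil\le C_\ep\Lambda^5$ possibilities.
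\item The point of the coarse net, with at most $C_\ep$ possibilities.
\end{itemize}
There are at most $C_\ep$ values of $z_j$ and $C_\ep/(\tau\sqrt n)$ values of $t_j$. Summing over $j$ gives $|\mathcal D|\le C_\ep\Lambda^7\sqrt n/\tau$. This proves the claim. \qed

\subsection{Proof of Theorem \ref{lower}}
In each part, $\gamma$ denotes the index under consideration. We may assume that it is finite, so that $p\ge s$.

\subsubsection{The bound without logarithm}
We may assume $\gamma\le1/2$. Let $v$ maximize $\prod_j|\la X_j,v\ra|$ on the unit sphere, and let $I$ be a set of $s$ columns with $\|X_I^tv\|_\infty\le\gamma$. Project these columns on $v^\perp$, and let $w$ be their combination with standard Gaussian coefficients. Then $\bE\|w\|_2^2\le s$, and $\la X_j,w\ra$ has variance at least $9/16$ for $j\in I$. By Markov's inequality, some realization has $\|w\|_2\le2\sqrt s$ and $|\la X_j,w\ra|\ge1/10$ for at least $s/2$ indices $j\in I$.

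The trigonometric polynomial
\[
T(z)=\prod_{j=1}^p\Big(\la X_j,v\ra\cos z+\frac{\la X_j,w\ra}{\|w\|_2}\sin z\Big)
\]
therefore has at least $s/2$ zeros, with multiplicity, in $[-r,r]$, where $r=20\gamma\sqrt s$. It has degree at most $p$, and its modulus on $\R$ is largest at $0$. Hence $|T(z)|\le e^{p|z|}|T(0)|$ on $\mathbb C$. Jensen's formula on the disc of radius $er$ gives $s/2\le epr$, which proves (a).

Part (b) follows from (a) when $s<n/2$. From now on $s\ge n/2$, and the squared singular values of admissible sets lie in $[0.9,1.1]$.

The idea is to build $v$ from $k$ random columns. The selected set must then avoid the columns which are strongly correlated with these. We show that it cannot rely on very weak correlations alone either. So $X$ must contain many squared correlations of size about $k/n$, and this must hold at every scale $k$.

\subsubsection{A random direction at each scale}
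Let $\nu$ be the uniform law on the $p$ columns. Let $P$ be the orthogonal projection on the eigenvectors of $XX^t/p$ with eigenvalue at most $400/n$. Its kernel has dimension at most $n/400$. Put $\kappa(x,y)=\la Px,y\ra^2$. Then
\begin{equation}\label{budget}
\bE_{\nu\otimes\nu}\,\kappa\le400/n .
\end{equation}
Set
\[
R=100\,p\gamma/\sqrt n,\qquad \beta=R^{-20},\qquad B=\lceil\beta^{-2}\rceil .
\]

For $k\ge1$, draw $\mathbf x=(x_1,\dots,x_k)$ from $\nu^{\otimes k}$. Given $\mathbf x$, draw $v$ from the centered Gaussian law with covariance
\[
\frac1n\,{\rm Id}+\frac1k\sum_{a=1}^k(Px_a)(Px_a)^t ,
\]
conditioned on $\|v\|_2\le2$. The covariance has trace at most $2$, so the conditioning at most doubles probabilities. Let $I$ be the first admissible set, in a fixed order, with $\|X_I^tv\|_\infty\le2\gamma$. Let $y_1,\dots,y_s$ be its columns in uniformly random order.

By bounding the Gaussian density of $X_I^tv$, we see that each admissible set is chosen with conditional probability at most $2(2\gamma\sqrt n)^s$. So, given $\mathbf x$, the density of $(y_1,\dots,y_s)$ with respect to $\nu^{\otimes s}$ is at most
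\[
2(2p\gamma\sqrt n)^s/s!\le(R/4)^s .
\]
In particular $R\ge4$.

Let $D_t$ be the relative entropy of the law of $(\mathbf x,y_1,\dots,y_t)$ with respect to $\nu^{\otimes(k+t)}$. Then $D_0=0$ and $D_s\le s\log R$. By exchangeability, $D_{t+1}-D_t$ is the mean relative entropy, with respect to $\nu$, of the law of $y_s$ given $(\mathbf x,y_1,\dots,y_t)$. It is nonnegative and, by convexity, nondecreasing in $t$. Hence, for $t\le s/2$,
\begin{equation}\label{ent}
D_t\le t\log R,\qquad D_{t+1}-D_t\le2\log R .
\end{equation}
We shall combine this with a standard inequality. If $\bP$ has relative entropy $D$ with respect to $\mathbb Q$, then every event $\mathcal E$ satisfies
\begin{equation}\label{fano}
\bP(\mathcal E)\,\log\big(1/\mathbb Q(\mathcal E)\big)\le D+\log2 .
\end{equation}

Now fix a power of two $t$ with
\begin{equation}\label{range}
B(n-s)\le t\le n/(4B),
\end{equation}
and take $k=Bt$. Note that \eqref{range} forces $t\le s/2$ and $s\ge10$. Let $\theta=t/(Bn)$ and $W=\kappa\,\mathbf 1_{\{\kappa\le\theta\}}$. Define
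\[
\widehat S(x)=\frac st\sum_{b=1}^tW(x,y_b),\qquad
\mathcal C=\big\{x:\ \|Px\|_2^2\ge0.9,\ \widehat S(x)\le0.4\big\}.
\]
The set $\mathcal C$ depends only on $y_1,\dots,y_t$.

\subsubsection{A lower bound on $\bP(x_1\in\mathcal C)$}
The argument has three steps.

{\em First step.} We have $\sum_b(1-\|Py_b\|_2^2)\le1.1\,n/400$. So at least $90\%$ of the columns $y$ of $X_I$ satisfy $\|Py\|_2^2\ge0.9$. For such a column,
\[
\sum_{b:\,y_b\ne y}\kappa(y,y_b)\le1.1\|Py\|_2^2-\|Py\|_2^4\le0.18 .
\]
Given $I$ and $y_{t+1}=y$, the mean of $\widehat S(y)$ is thus at most $0.18\,s/(s-1)\le0.2$. Markov's inequality yields $\bP(y_{t+1}\in\mathcal C)\ge0.45$.

{\em Second step.} If $y_{t+1}$ were replaced by an independent sample from $\nu$, the event $\{y_{t+1}\in\mathcal C,\ \nu(\mathcal C)<\beta\}$ would have probability at most $\beta$. By \eqref{ent} and \eqref{fano}, its true probability is at most $3/20$. Hence $\bP(\nu(\mathcal C)\ge\beta)\ge0.3$.

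{\em Third step.} Consider the event that $\nu(\mathcal C)\ge\beta$ and fewer than $\beta k/2$ of the $x_a$ lie in $\mathcal C$. Under $\nu^{\otimes(k+t)}$ its probability is at most $e^{-\beta k/8}$, by Chernoff's bound. By \eqref{ent} and \eqref{fano}, its true probability is at most $16\log(R)/(\beta B)\le0.1$. The $x_a$ play symmetric roles, so
\begin{equation}\label{inC}
\bP(x_1\in\mathcal C)\ge\beta/10 .
\end{equation}

\subsubsection{An upper bound on $\bP(x_1\in\mathcal C)$}
Let $d_a$ be the distance from $Px_a$ to the span of $X_I$, and put
\[
S=\sum_{b=1}^sW(x_1,y_b),\qquad S'=\sum_{b=1}^s(\kappa-W)(x_1,y_b).
\]
If $x_1\in\mathcal C$, then $S+S'\ge0.9\,(0.9-d_1^2)$ and $\widehat S(x_1)\le0.4$. So one of the three quantities $S-\widehat S(x_1)$, $d_1^2$ and $S'$ is at least $0.1$. We bound them in turn.

Given $\mathbf x$ and $I$, the variable $\widehat S(x_1)$ comes from sampling without replacement. Its mean is $S\le1.1$ and its variance is at most $s\theta S/t\le1.1/B$. Thus $\bP(S-\widehat S(x_1)\ge0.1)\le110/B$.

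The span of $X_I$ has codimension $n-s$, so
\[
\sum_ad_a^2\le\sqrt{n-s}\ \Big\|\sum_a(Px_a)(Px_a)^t\Big\|_F .
\]
By \eqref{budget}, the squared Frobenius norm has mean at most $k+400k^2/n\le401k$. Since $k\ge B^2(n-s)$, we get $\bP(d_1^2\ge0.1)\le201/B$.

Finally, let $y$ be a fixed column. Given $\mathbf x$, and before the conditioning on $\|v\|_2$, the variance of $\la y,v\ra$ is at least $1/n+\kappa(x_1,y)/k$. So $y$ is selected with conditional probability at most $4\gamma\sqrt n\,(1+n\kappa(x_1,y)/k)^{-1/2}$. Let $U$ denote the variable $n\kappa$ under $\nu\otimes\nu$. Summing over the columns gives
\[
\bE S'\le R\,\Phi(t),\qquad
\Phi(t)=\bE\Big[U\,\mathbf 1_{\{U>t/B\}}\Big(1+\frac U{Bt}\Big)^{-1/2}\Big].
\]
Altogether, $\bP(x_1\in\mathcal C)\le311/B+10R\,\Phi(t)$.

\subsubsection{Adding the scales}
As $R\ge4$, we have $311/B\le\beta/20$. Comparison with \eqref{inC} gives $\Phi(t)\ge\beta/(200R)$ for every power of two satisfying \eqref{range}. There are at least $\Lambda-2\log_2B-4$ of these.

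The law of $U$ does not depend on $t$. For fixed $U>0$, the sum of $\mathbf 1_{\{U>t/B\}}(1+U/(Bt))^{-1/2}$ over all powers of two is at most $C\log B$. Indeed, $O(\log B)$ of them lie in $[U/B,BU]$, and the smaller ones contribute a geometric series. By \eqref{budget}, $\sum_t\Phi(t)\le C\log B$. Therefore
\[
\Lambda\le2\log_2B+4+CR\,\beta^{-1}\log B\le C'R^{22},
\]
which proves (b). \qed

\section{Choosing the matrix to append}\label{Append}
In \cite[Section 4]{Chr12}, a matrix $X_0$ is appended to the design in order to bring the index below a threshold, with $s$ proportional to $n$. We regard this threshold as given, and make no claim about the prediction bound derived from it there. Our results determine the number of columns required.

\begin{coro}
Fix $\alpha,\rho_-\in(0,1)$. Let $s=\lfloor\alpha n\rfloor\ge1$ and $0<\tau\le n^{-1/2}$. Consider the matrices $X_0$ with unit columns such that $\gamma_{s,\rho_-}([X,X_0])\le\tau$ for every design $X$. Their least possible number of columns is of order $\sqrt n/\tau$, with constants depending only on $\alpha$ and $\rho_-$.
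\end{coro}

\begin{proof}
Appending columns cannot increase the index, and repeating a column leaves it unchanged. So the requirement is equivalent to $\gamma_{s,\rho_-}(X_0)\le\tau$. Since $\Lambda$ is bounded, the result follows from Theorems \ref{upper} and \ref{lower}(a).
\end{proof}

For a threshold of order $1/n$, the optimal number of columns is thus of order $n^{3/2}$, whatever the values of $\alpha$ and $\rho_-$. With uniform random columns, it is of order $n^{3/2}\log n$ if $\rho_-<1-\sqrt\alpha$, by Proposition \ref{random}. It is at least exponential in $n$ if $\rho_->1-\sqrt\alpha$, by Remark \ref{edge}.

\appendix

\section{Proofs of Lemmas \ref{copies}, \ref{hash} and \ref{coord}}

\subsection{Proof of Lemma \ref{copies}}
Let $g_{j,a}$, for $j\le n$ and $a\le A$, be independent standard Gaussian vectors in $\R^n$. Put $\mathcal Z_j=\{0\}\cup\{g_{j,a}/T:a\le A\}$. The constants $T$ and $A$ are chosen below and depend only on $\delta$.

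Fix a unit vector $v$. Let $z_j=g_{j,a}/T$ for the first $a$ with $\la g_{j,a},v\ra\in[T,T+1]$. If there is no such $a$, say that $j$ fails and let $z_j=0$. Then
\[
[z_j-v]=vr^t+\Gamma/T ,
\]
where $r_j=-1$ if $j$ fails and $|r_j|\le1/T$ otherwise. Given all the inner products $\la g_{j,a},v\ra$, the nonzero columns of $\Gamma$ are independent standard Gaussian vectors in $v^\perp$.

Choose $b>0$ with $e^{-b^2/2}=\delta/15$, and put $T=4(3+b)/\delta$. Then $\|\Gamma\|\le(2+b)\sqrt n$ except with probability $(\delta/15)^n$. The indices fail independently, with a probability $\omega$ which depends only on $T$ and $A$ and tends to $0$ as $A\to\infty$. More than $\delta^2n/16$ of them fail with probability at most $2^n\omega^{\delta^2n/16}$, which is at most $(\delta/15)^n$ for a suitable $A$. Outside these two events,
\[
\|[z_j-v]\|\le\frac{\delta\sqrt n}4+\frac{(3+b)\sqrt n}{T}=\frac{\delta\sqrt n}2 .
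\]

The sphere has a $(\delta/2)$-net with at most $(5/\delta)^n$ points. Since $2\cdot3^{-n}<1$, some realization works at all of them. Moving $v$ by at most $\delta/2$ changes $[z_j-v]$ by at most $\delta\sqrt n/2$ in norm, which completes the proof. \qed

\subsection{Proof of Lemma \ref{hash}}
Let $g$ be a uniformly random map, and reveal its values on $T$ one at a time. Each value repeats an earlier one with conditional probability at most $1/64$. Hence
\[
\bP(|g(T)|<k/2)\le2^k\,64^{-k/2}=4^{-k}.
\]
There are at most $(en/k)^k$ sets $T$. So $d$ independent maps form a suitable family with positive probability as soon as $4^d>en/k$. \qed

\subsection{Proof of Lemma \ref{coord}}
If $m\le q$, take $\Xi_j=\{e_i:i\in F\}$. Otherwise write $m=q2^\ell$ and identify $B$ with $\mathbb F_q\times\mathbb F_2^\ell$. Cut $F$ into $\lceil q|F|/m\rceil$ pieces with at most $2^\ell$ elements each, and identify each piece with a subset of $\mathbb F_2^\ell$. For $i\in\mathbb F_2^\ell$, let $f_i$ be the polynomial over $\mathbb F_q$ of degree less than $\ell$ with coefficient vector $i$.

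Given $i\in F$ and $j=(x,y)\in B$, let $\xi_j$ be supported in the piece containing $i$, with entries
\[
\xi_j(i')=\mathbf 1_{\{f_{i'}(x)=f_i(x)\}}\,(-1)^{y\cdot(i+i')}.
\]
For fixed $j$, this vector is determined by the piece, the value $f_i(x)$ and the sign $(-1)^{y\cdot i}$. This gives the bound on $|\Xi_j|$.

The row $i$ of $[\xi_j-e_i]$ vanishes. The other rows are pairwise orthogonal, as one sees by summing over $y$. Two distinct polynomials $f_i$ and $f_{i'}$ agree at fewer than $\ell$ points. So each row has squared norm at most $\ell2^\ell\le m\log_2(m)/q$, and the lemma follows. \qed

\end{document}
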